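# Limited-Knowledge Adversaries Are Equivalent to Erasures in One-Round Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several honest dealers, who have no common randomness, store encoded data on $n$ parties. An honest user contacts some of the parties once, receives fixed-length answers, and computes a function of all the data. An adversary reads one set of parties and overwrites the answers of another. Bitar and Jaggi found the cost of such an adversary in secret sharing and asked how to treat private retrieval and distributed computing.

We answer this for every function on finite alphabets and every family of read and write sets. With many instances and vanishing error per instance, the storage–upload–download region equals that of a problem with no adversary and explicit erasure patterns. The proof appends a hash of vanishing rate to an arbitrary, possibly nonlinear, scheme and preserves its privacy exactly. If that scheme has zero error, all instances are decoded together with high probability.

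We also study the length of the hash. For $L$ copies of a fixed zero-error scheme with linear decoding, it can be polylogarithmic in $L$ if no contacted party is read-only. One read-only party can force it to be $\Omega(\sqrt L)$ without changing the region.

## I. Introduction

Coded schemes for private storage, retrieval and computing usually handle malicious servers by error correction. Each malicious server then costs as much as two stragglers. Bitar and Jaggi [1] showed that in communication efficient secret sharing it costs only one, provided that enough parties are hidden from the adversary. Their dealer stores short hashes with which the shares can be checked against each other.

They left open the extension to private information retrieval (PIR) and distributed computing. The obstacle they identify is that the hash would have to depend on both the stored data and the retrieval scheme. This obstacle is most serious when the data have several owners. No dealer can then predict an answer, and the only participant who knows its correct value is the party under suspicion.

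*Related works:* Read-only, write-only and read-write adversaries are studied for message transmission in [2]. Checking shares in pairs and voting goes back to [3].

For replicated PIR, the zero-error Byzantine capacity is found in [4]. For symmetric PIR, [5] reduces errors to erasures when the servers have common randomness hidden from the adversary. The closest earlier equivalence is in [6]. It shows that statistical correction of $b$ errors in $n$-server replicated PIR has the communication complexity of $(n-b)$-server PIR, in order of growth with the database size.

In coded computing, Lagrange codes [7] pay twice for each malicious worker. The schemes of [8], [9] improve on this for a single master who owns the data and checks the results. For several dealers, [10] detects errors in additive homomorphic secret sharing with uniformly random inputs, but does not correct them.

Our constructions borrow from proof systems:

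- The basic hash adapts the Merlin–Arthur protocol of [11]. A version for set disjointness with two independent senders, at cost $O(L^{2/3}\log L)$, is given in [12].
- Polynomial tags come from homomorphic authenticators [13], and one variable per owner from their multi-key form [14]. Masking by a random interpolation point is used in [15].
- The polylogarithmic hash runs sum-check [16] in one round, hiding challenges on random curves as in refereed games [17].
- The lower bound resamples a short message as in [18].

*Contributions:* We give an exact equivalence between adversaries and erasures for one-round tasks with honest dealers and an honest user. It applies even when neither region is known. The stored hash depends only on the shares, so the obstacle raised in [1] can be avoided. For zero-error polynomial schemes, a fixed number of dealers and a sufficiently weak threshold adversary, we give a polynomial-time construction. Finally, we show that read-only parties can change the optimal hash length exponentially.

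**Example 1.** Two dealers hold $x_1,x_2\in\mathbb F_q$ and share them among $n=4$ parties using random polynomials of degree one. Party $i$ stores $w_i^1,w_i^2$ and answers $w_i^1w_i^2$. Any three answers determine $x_1x_2$. If the adversary controls one party, the user can detect an error but cannot locate it.

For each ordered pair $(i,j)$, dealer $t$ gives a uniform slope $\mu_t$ to party $i$. It gives party $j$ a uniform nonzero $r_t$ and the value $w_i^t+r_t\mu_t$. Party $i$ returns
$$P(T_1,T_2)=(w_i^1+\mu_1T_1)(w_i^2+\mu_2T_2),$$
whose constant term is its answer. The data of party $j$ determine $P(r_1,r_2)$, and a false polynomial passes this check with probability at most $2/(q-1)$. For large $q$, a liar is thus contradicted by three parties and an honest party by at most one.

This multiplies the costs by a constant. Our results remove that factor. For $L$ products, each party stores $2L$ symbols and sends $L$ symbols, plus $O(\log^3L\,\log\log L)$ bits for any fixed error probability.

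## II. Problem Formulation

There are $s\ge1$ dealers, $n$ parties and one user. All alphabets are finite, and the coins of the dealers and of the user are mutually independent. Dealer $t$ encodes its input $x_t$ and gives a share $w_i^t$ to party $i$. We write $x=(x_1,\dots,x_s)$ and $w_i=(w_i^1,\dots,w_i^s)$. Common randomness of the parties can be modeled as a dealer without input.

The user has an input $y$, wants $f(x,y)$, and contacts a set $D\subseteq[n]$. A *silent* user, as in [1], only announces $D$. A *querying* user also sends each $i\in D$ a query $Q_i$, computed from $y$, $D$ and its coins. Party $i$ returns a fixed-length answer
$$a_i=g_{D,i}(w_i,Q_i),$$
where $g_{D,i}$ is deterministic. These rules form a *scheme*. Its *costs* are the lengths of the individual shares, queries and answers. The *sources* are the dealers, together with the user if it is querying. Their number is denoted by $S$.

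*a) Reliability:* A *scenario* is a triple $h=(D,R,W)$ with $R\subseteq[n]$ and $W\subseteq D$. The adversary knows the scheme, the scenario and the inputs. It sees the shares and queries of $R$ and nothing else. Using this knowledge and its own coins, it replaces the answers of $W$. Let $\mathcal A$ be any family of scenarios. A scheme is *$\varepsilon$-reliable* if the user errs with probability at most $\varepsilon$ for all inputs, all scenarios in $\mathcal A$ and all strategies.

*b) Resiliency to erasures:* Take two scenarios $h=(D,R,W)$ and $h'=(D,R',W')$ in $\mathcal A$, and let $C=D\setminus(W\cup W')$. They are *confusable* if
$$C\subseteq R\cap R' \tag{1}$$
and, when the user is querying, also
$$W\setminus W'\subseteq R,\qquad W'\setminus W\subseteq R'. \tag{2}$$
Define
$$\mathcal E_D=\{D\setminus W:(D,R,W)\in\mathcal A\}\ \cup\ \{D\setminus(W\cup W'): h,h'\text{ confusable}\}. \tag{3}$$
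A scheme is *$\delta$-decodable* if, for every $D$, every $A\in\mathcal E_D$ and all inputs, a user who contacted $D$ can compute $f$ from the correct answers of $A$ with error probability at most $\delta$. This property involves no adversary.

*c) Perfect privacy:* A *coalition* is any set of participants, which may include dealers, parties and the user. Its *view* consists of its inputs, its coins and the messages it receives in an honest execution. A privacy constraint names a coalition and a relation on inputs. It requires the view to have the same distribution on related inputs. For several instances of $f$, inputs are related if they are related instance by instance.

*d) Capacity regions:* Fix $f$ and a list of privacy constraints. A cost vector belongs to $\mathcal R^{\rm adv}$ if, for every $\varepsilon>0$, some private scheme for some number of instances has two properties. Its costs per instance exceed that vector by at most $\varepsilon$, and it is $\varepsilon$-reliable for each instance. The region $\mathcal R^{\rm er}$ is defined in the same way with "decodable" in place of "reliable."

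A *hashed repetition* of a scheme $\Pi$ consists of $L$ copies of $\Pi$ with independent coins, together with extra data in the shares, queries and answers. A silent user stays silent. The *overhead* is the largest number of extra bits that one party stores, receives or sends. Throughout, $L\ge4$ and $\kappa\ge1$ are integers.

## III. Main Results

*Arbitrary schemes:* Our main theorem says that the erasure patterns (3) describe the adversary exactly.

**Theorem 1.** *Fix $\mathcal A$ and a scheme $\Pi$.*

*(a) If $\Pi$ is $\varepsilon$-reliable, then it is $2\varepsilon$-decodable.*

*(b) If $\Pi$ is $\delta$-decodable, then it has a hashed repetition with the following properties.*

1. *The overhead is $O\big(L^{s/(s+1)}(\kappa+\log L)\big)$. The constant depends on $n$, $s$ and the share alphabets of $\Pi$.*
2. *In every scenario of $\mathcal A$, each output is wrong with probability at most $2^n\delta+2^{-\kappa}$. If $\delta=0$, all $L$ outputs are correct with probability at least $1-2^{-\kappa}$.*
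3. *Every coalition can sample its view exactly from its view in the $L$ copies without hashes.*
4. *The stored hashes are generated from the shares alone, without knowledge of $f$, $g_{D,i}$ or $\mathcal A$.*

**Corollary 1.** *For every $f$, every list of privacy constraints and every $\mathcal A$, we have $\mathcal R^{\rm adv}=\mathcal R^{\rm er}$.*

*Threshold adversary:* The adversary of [1] corresponds to the scenarios with $|D|\ge k$ and
$$|(R\cap D)\setminus W|\le z_{ro},\qquad |W\setminus R|\le z_{wo},\qquad |R\cap W|\le z_{rw}.$$
Let $z_r=z_{ro}+z_{rw}$ and $z_w=z_{wo}+z_{rw}$. Put $z^*=z_w$ for a silent user and $z^*=z_{rw}$ for a querying user.

**Corollary 2.** *For the threshold adversary, $\mathcal R^{\rm adv}$ is the region of the adversary-free problem in which a user contacting $d\ge k$ parties must tolerate any $e(d)$ erasures, where*
$$e(d)=\begin{cases}z_w&\text{if } d>z_w+z^*+z_{ro},\\ \min\{d,\ z_w+z^*\}&\text{otherwise.}\end{cases} \tag{4}$$

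For a silent user, the threshold in (4) is the one found in [1] for secret sharing. It therefore governs every task in our model. We give two applications of Theorem 1(b), both for $d>z_w+z^*+z_{ro}$.

- Suppose that independent dealers each encode $K$ inputs with a $z_r$-private Lagrange code [7], and that $f$ has degree $\Delta$. Any $(K+z_r-1)\Delta+1$ correct answers suffice. Hence $d\ge(K+z_r-1)\Delta+z_w+1$ parties are enough, at the original costs per party and instance. Error correction needs $2z_w$ in place of $z_w$.
- The robust PIR scheme of [19], for $K$ messages and $z_r$ colluding servers, gives the rate $\frac Nd\big(\sum_{j=0}^{K-1}(z_r/N)^j\big)^{-1}$ with $N=d-z_w$, when the storage includes our hashes. The zero-error capacity [4] is the same expression with $N=d-2z_w$, when $N>z_r$.

*Polynomial schemes:* The constant in Theorem 1 is exponential in the length of one share. This can be avoided when the answers have low degree.

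**Theorem 2.** *Consider the threshold adversary with $k>z_w+z^*+z_{ro}$, and fix $S$. Let $\Pi$ be $0$-decodable. Suppose that its shares, queries and answers are vectors of length at most $\nu$ over $\mathbb F_q$, and that each $g_{D,i}$ is a polynomial map of degree at most $\Delta$. Then $\Pi$ has a hashed repetition with overhead*
$$L^{2S/(2S+1)}\cdot\mathrm{poly}(n,\nu,\Delta,\log q,\kappa,\log L)$$
*in which all outputs are correct with probability at least $1-2^{-\kappa}$. Property 3 of Theorem 1 holds for coalitions of parties. The added computation is polynomial in these parameters, in $L$, and in the size of arithmetic circuits for the $g_{D,i}$.*

*Length of the hash:* A scheme has *linear decoding* if its answers and $f$ are vectors over $\mathbb F_q$ and, for each $D$ and $A\in\mathcal E_D$, there are fixed matrices $\Lambda_{A,i}$ such that $f=\sum_{i\in A}\Lambda_{A,i}a_i$ for all inputs and coins. The encoders and the maps $g_{D,i}$ may be nonlinear.

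**Theorem 3.** *Suppose that $R\cap D\subseteq W$ in every scenario and that $\Pi$ has linear decoding. Then $\Pi$ has a hashed repetition with overhead*
$$O\big((\log L)^{S+1}(\kappa+\log\log L)\big)$$
*in which all outputs are correct with probability at least $1-2^{-\kappa}$. The constant depends on $\Pi$ and $n$. Property 3 of Theorem 1 holds for coalitions of parties.*

The first hypothesis cannot be dropped. In the *selection scheme*, one dealer holds two bits and a querying user wants the one indexed by $y\in\{0,1\}$. Here $n=k=4$. Parties 1 and 2 store both bits, receive $y$ and return the selected bit. Parties 3 and 4 store and send nothing. Any three answers suffice, and the decoding is linear.

**Theorem 4.** *Let $(z_{ro},z_{wo},z_{rw})=(1,0,1)$. Consider any scheme for $L$ instances of selection in which all outputs are correct with probability at least $0.99$, for all inputs, scenarios and strategies. If parties 3 and 4 each store at most $\theta$ bits, and parties 1 and 2 each send at most $L+\theta$ bits, then $\theta=\Omega(\sqrt L)$.*

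The exponent in Theorem 1 is thus optimal for $s=1$. Moreover, the adversaries $(0,0,1)$ and $(1,0,1)$ both have $e(4)=1$, so they give the same region. For the selection scheme, the first allows overhead $O(\log^3L\,\log\log L)$, while the second requires $L^{1/2+o(1)}$.

## IV. Erasure Representation

We derive the two corollaries from Theorem 1.

*Proof of Corollary 1.* Given a scheme for $N$ instances, apply Theorem 1 to each of its $N$ outputs. Part (a) leaves the shares, queries and answers unchanged, so $\mathcal R^{\rm adv}\subseteq\mathcal R^{\rm er}$. The extra data constructed for part (b) do not depend on $f$, so one hashed repetition serves all $N$ outputs. Independent repetition and Property 3 preserve each privacy constraint. Choose $\delta$ small, then $\kappa$ large, then $L$ large. This gives the reverse inclusion. ∎

*Proof of Corollary 2.* For a confusable pair, (1) gives $|C|\le z_{ro}$. Also $|W\setminus W'|\le z^*$, where we use (2) for a querying user. Hence $|W\cup W'|\le z_w+z^*$. In the first case of (4) no pair is confusable, and $\mathcal E_D$ consists of the subsets of $D$ of size at least $d-z_w$.

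In the second case, every member of $\mathcal E_D$ has size at least $d-e(d)$. Conversely, let $C\subseteq D$ have size $d-e(d)$, which is at most $z_{ro}$.

- For a silent user, split $D\setminus C$ into $W$ and $W'$, each of size at most $z_w$. In each scenario the adversary reads $C$ and as much of its write set as $z_{rw}$ allows.
- For a querying user, split $D\setminus C$ into $B,W_1,W_2$ of sizes at most $z_{wo},z_{rw},z_{rw}$. Take $(R,W)=(C\cup W_1,B\cup W_1)$ and $(R',W')=(C\cup W_2,B\cup W_2)$.

In both cases the pair is confusable, so $C\in\mathcal E_D$. Corollary 1 completes the proof. ∎

## V. Converses

### A. Necessity of the Erasure Patterns

We prove Theorem 1(a) by symmetrization, as in [1], [2]. The adversary can replace the answers of $W$ by a fixed string $0$. Hence the answers of $D\setminus W$ suffice with error at most $\varepsilon$.

Now let $h,h'$ be confusable. Fix $y$ and a distribution $\pi$ on $x$. Let $\omega$ consist of $x$ and all the shares, and let $U$ denote the user's coins. Draw $\omega'$ independently from the conditional law of $\omega$ given $(U,a_C)$. Let $x'$ be its input and $a'_i$ its answers to the same queries. Then $a'_C=a_C$, and $(U,\omega,\omega')$ has the same law as $(U,\omega',\omega)$.

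Since $\omega$ and $U$ are independent, this conditional law depends only on $(Q_C,a_C)$. By (1), the adversary of $h$ can therefore sample $\omega'$. It can also compute $a'_{W\setminus W'}$, because by (2) it knows any queries sent to those parties. It can thus make the user receive
$$\big(a_C,\ a'_{W\setminus W'},\ a_{W'\setminus W},\ 0_{W\cap W'}\big). \tag{5}$$
On this vector the user outputs $f(x,y)$ with probability at least $1-\varepsilon$.

The adversary of $h'$ produces the same vector when $\omega'$ is the true state and $\omega$ is its sample. So the output on (5) also equals $f(x',y)$ with probability at least $1-\varepsilon$. It follows that
$$\Pr\big(f(x',y)\ne f(x,y)\big)\le2\varepsilon.$$

A user holding only the answers $a_C$ can sample $\omega'$ and output $f(x',y)$. Thus, for every $\pi$, some decoder has average error at most $2\varepsilon$. By the minimax theorem, one randomized decoder has error at most $2\varepsilon$ for every $x$. It may depend on $y$, which the user knows. ∎

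### B. Bound on the Hash Length

We prove Theorem 4. We show that $O(\theta)$ independent samples of the shares of parties 3 and 4 predict each output bit from the others. These samples must then carry $\Omega(L)$ bits of information.

*a) Setting:* We may assume that $\theta$ is an integer. Let the inputs $X\in\{0,1\}^{L\times2}$ and $Y\in\{0,1\}^L$ be independent and uniform, and put $Z_\ell=X_{\ell,Y_\ell}$. Let $V=(w_3,w_4)$, and let $U$ consist of $Y$ and the user's coins. Write $\mathrm{Dec}(b_1,b_2;V,U)$ for the output when parties 1 and 2 send $b_1,b_2$ and the other two are honest.

The adversary reads parties 1 and 2 and overwrites one of them. It knows
$$J=(X,w_1,w_2,Y,Q_1,Q_2),$$
which determines $Z$, $a_1$ and $a_2$. Call $J$ *good* if, for every string $b$, each of $\mathrm{Dec}(a_1,b;V,U)$ and $\mathrm{Dec}(b,a_2;V,U)$ differs from $Z$ with conditional probability at most $1/4$. The adversary can choose the worst $b$ for each $J$. By Markov's inequality, $J$ is therefore good with probability at least $0.92$.

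Let $N=8(3\theta+13)$. Given $J$, draw $(V_\tau,U_\tau)$ for $\tau=0,\dots,N$ independently from the conditional law of $(V,U)$. Put $\mathbf V=(V_1,\dots,V_N)$ and $\mathbf U=(U_0,\dots,U_N)$. The dealer and the user are independent, so $(X,\mathbf V)$ is independent of $\mathbf U$.

*b) Short lists of candidate answers:* For $z\in\{0,1\}^L$ define
$$\mathcal L_1(z)=\{b:\ \mathrm{Dec}(b,0;v,U_0)=z\text{ for some }v\},$$
and define $\mathcal L_2(z)$ symmetrically. Counting pairs $(b,v)$ gives $\sum_z|\mathcal L_i(z)|\le2^{L+3\theta}$.

Fix $\ell$, and let $Z_{-\ell}$ be $Z$ without its $\ell$-th bit. Let $\mathcal M_i$ be the union of $\mathcal L_i(z)$ over the two completions $z$ of $Z_{-\ell}$. Since $Z$ is uniform and independent of $U_0$, we have $\mathbb E|\mathcal M_i|\le2^{3\theta+1}$. Both lists thus have size at most $2^{3\theta+7}$, except with probability $1/32$. Reliability against an adversary who writes $0$ gives $a_1\in\mathcal M_1$ and $a_2\in\mathcal M_2$, except with probability $0.02$.

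*c) Prediction:* Let $\mathrm{maj}(b_1,b_2)$ be the value taken by more than half of $\mathrm{Dec}(b_1,b_2;V_\tau,U_\tau)$, $1\le\tau\le N$, or a failure symbol if there is none. Condition on a good $J$ and on a value of $U_0$ for which both lists are short. By Hoeffding's inequality,
$$\mathrm{maj}(a_1,b_2)=\mathrm{maj}(b_1,a_2)=Z\quad\text{for all }b_1\in\mathcal M_1,\ b_2\in\mathcal M_2,$$
except with probability $2^{3\theta+8}\exp(-N/8)\le1/32$.

When all these events hold, the table of $\mathrm{maj}$ on $\mathcal M_1\times\mathcal M_2$ has a constant row, namely $a_1$. Every constant row has value $Z$, because it meets column $a_2$. The table is a function of $(Z_{-\ell},\mathbf V,\mathbf U)$. These variables therefore predict $Z_\ell$ with error at most $0.1+1/16<1/4$.

Since $\mathbf U$ determines $Y$ and is independent of $(X,\mathbf V)$, Fano's inequality gives, in bits,
$$H(Z_\ell\mid Z_{-\ell},\mathbf V,Y)=H(Z_\ell\mid Z_{-\ell},\mathbf V,\mathbf U)\le0.82. \tag{6}$$

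*d) Entropy bound:* Let $\bar Z_\ell=X_{\ell,1-Y_\ell}$. Flipping $Y_\ell$ preserves the law of $(X,\mathbf V,Y)$, fixes $Z_{-\ell}$, and exchanges $Z_\ell$ with $\bar Z_\ell$. Hence the bound in (6) also holds for $\bar Z_\ell$, and
$$2L-2\theta N\le H(X\mid\mathbf V,Y)\le H(Z)+\sum_\ell H(\bar Z_\ell\mid Z_{-\ell},\mathbf V,Y)\le1.82L.$$
Thus $16\theta(3\theta+13)\ge0.18L$. ∎

## VI. Achievability

We use the Schwartz–Zippel lemma throughout. A nonzero polynomial of total degree $\Delta$ vanishes with probability at most $\Delta/|G|$ at a point whose coordinates are independent and uniform on a set $G$.

### A. Arbitrary Schemes

We prove Theorem 1(b). Each party certifies that its number of wrong answers is zero. This number is a multilinear function of indicator vectors of the shares, whatever $g_{D,i}$ is.

#### 1) Construction of the hash

Let $u=\lfloor L^{1/(s+1)}\rfloor$ and $v=\lceil L/u\rceil$. Place the copies in cells $(c,b)\in[u]\times[v]$. All indicators below are zero in unused cells. Choose a prime $p$ between $2^{\kappa+3}n^2sL$ and twice that number.

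Let $\mathcal P$ be the space of polynomials in $\mathbb F_p[T_1,\dots,T_s]$ that have degree at most $2u$ in each variable and vanish at $(c,\dots,c)$ for all $c\in[u]$.

The following is done independently for each ordered pair $i\ne j$. Let $\Sigma_t$ be the alphabet of $w_i^t$. For each $\sigma\in\Sigma_t$ and $b\in[v]$, dealer $t$ chooses a polynomial $X^t_{\sigma,b}$ of degree at most $u$, with a uniform value at $0$ and with
$$X^t_{\sigma,b}(c)=\mathbf 1\big[w^t_{i,(c,b)}=\sigma\big],\qquad c\in[u].$$
It also chooses a uniform mask $M^t\in\mathcal P$ and a uniform $r_t\in\mathbb F_p\setminus[u]$.

- Party $i$ stores $M^t$ and all the values $X^t_{\sigma,b}(0)$.
- Party $j$ stores a *key*. It consists of $r_t$, all the values $X^t_{\sigma,b}(r_t)$, and the restriction of $M^t$ to $T_t=r_t$.

This proves Property 4.

Suppose now that $i,j\in D$. Let $\hat a$ be a claimed vector of $L$ answers of party $i$. For $\boldsymbol\sigma\in\Sigma_1\times\dots\times\Sigma_s$, let $E_{\boldsymbol\sigma,b}$ be the polynomial of degree less than $u$ with
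$$E_{\boldsymbol\sigma,b}(c)=\mathbf 1\big[g_{D,i}(\boldsymbol\sigma,Q_{i,(c,b)})\ne\hat a_{(c,b)}\big],\qquad c\in[u].$$
Define
$$N_{\hat a}(T)=\sum_{b,\boldsymbol\sigma}E_{\boldsymbol\sigma,b}(T_1)\prod_{t=1}^sX^t_{\sigma_t,b}(T_t)+\sum_{t=1}^sM^t(T). \tag{7}$$
This polynomial has degree at most $2u$ in each variable. Its value at $(c,\dots,c)$ is the number of wrong entries of $\hat a$ in row $c$, which is at most $v<p$. Therefore
$$N_{\hat a}\in\mathcal P\iff\hat a\text{ is correct}. \tag{8}$$

Party $i$ sends its answers and the polynomial (7) for those answers. Party $j$ sends its keys. Let $\hat a$ and $\hat P$ be what the user receives from $i$. The user knows the polynomials $E_{\boldsymbol\sigma,b}$, so it can evaluate (7) at $r=(r_1,\dots,r_s)$ from the keys. We say that *$j$ vouches for $i$* if $\hat P\in\mathcal P$ and $\hat P(r)$ equals this value.

**Lemma 1.** *If $i,j\notin W$, then $j$ vouches for $i$. If $j\notin R\cup W$, the probability that $\hat a$ is wrong and $j$ vouches for $i$ is at most $2^{-\kappa-1}/n^2$.*

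*Proof.* The first claim follows from (8). For the second, fix all randomness except $r$. The adversary does not see the keys of $j$, so $\hat a$, $\hat P$ and $N_{\hat a}$ are fixed. If $\hat a$ is wrong and $\hat P\in\mathcal P$, then $\hat P\ne N_{\hat a}$ by (8). They agree at $r$ with probability at most $2su/(p-u)\le2^{-\kappa-1}/n^2$. ∎

#### 2) Decoding

A querying user sends each contacted party an independent uniform password from $\mathbb F_p$, which the party returns. Let $\hat B$ be the set of parties that return a wrong one. A scenario $(D,R',W')\in\mathcal A$ is *compatible* if
$$W'\setminus R'\subseteq\hat B\subseteq W'.$$
For a silent user, every scenario with contact set $D$ is compatible.

For two compatible scenarios and a querying user, $W\setminus W'\subseteq W\setminus\hat B\subseteq R$, and symmetrically. Hence, for either kind of user,
$$\text{two compatible scenarios that satisfy (1) are confusable.} \tag{9}$$

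A compatible scenario $h'=(D,R',W')$ is *plausible* if all parties in $D\setminus W'$ vouch for each other. Its *trusted set* is
$$\Gamma(h')=(D\setminus W')\cup\{i:\text{ some }j\in D\setminus(R'\cup W')\text{ vouches for }i\}.$$
For each copy, the user runs the erasure decoder of every $A\in\mathcal E_D$ on the received answers. It finds a plausible $h'$ for which all decoders with $A\subseteq\Gamma(h')$ agree, and outputs their common value.

Let $h=(D,R,W)$ be the actual scenario. Let $\mathcal G$ be the event that $h$ is compatible and that no party outside $R\cup W$ vouches for a party with wrong answers. An unread password is guessed with probability $1/p$. Together with Lemma 1, this gives $\Pr(\mathcal G)\ge1-2^{-\kappa}$.

**Lemma 2.** *On $\mathcal G$, the scenario $h$ is plausible and all answers in $\Gamma(h)$ are correct. For every plausible $h'$, some $A\in\mathcal E_D$ with $A\subseteq\Gamma(h')$ has only correct answers.*

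*Proof.* The first statement follows from Lemma 1 and the definition of $\mathcal G$. For the second, let $C=D\setminus(W\cup W')$.

*Case 1: some $j\in C$ is outside $R$.* Since $h'$ is plausible, $j$ vouches for every other party in $D\setminus W'$. Since $j\notin R\cup W$, all answers in that set are correct. Take $A=D\setminus W'$.

*Case 2: some $j\in C$ is outside $R'$.* Since $j\notin W$, it vouches for every other party in $D\setminus W$. Since $j\notin R'\cup W'$, that set lies in $\Gamma(h')$. Take $A=D\setminus W$.

*Case 3: $C\subseteq R\cap R'$.* Then $C\in\mathcal E_D$ by (9). Take $A=C$. ∎

Fix a copy. With probability at least $1-2^n\delta$, every erasure decoder succeeds on the correct answers of that copy. If $\mathcal G$ also holds, Lemma 2 shows that $h$ meets the user's criterion and that every scenario meeting it gives the right value. When $\delta=0$, this holds on $\mathcal G$ for all copies at once. Property 2 follows.

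#### 3) Privacy of the hash

The passwords are independent of everything else. Given the $L$ copies of $\Pi$, the hash data of different pairs are independent. It therefore suffices to consider one pair $(i,j)$. We show that the conditional law of its data, as seen by a coalition $\mathcal K$, depends only on the view of $\mathcal K$ in those copies.

If $i\in\mathcal K$, the coalition knows the shares and queries from which all these data are generated. So assume $i\notin\mathcal K$, and let $\mathcal H$ be the set of dealers outside $\mathcal K$. We may give $\mathcal K$ all keys of this pair.

The data of a dealer in $\mathcal K$ are generated from shares that $\mathcal K$ knows. For $t\in\mathcal H$, each $X^t_{\sigma,b}(r_t)$ is an affine function of $X^t_{\sigma,b}(0)$ with nonzero slope, because $r_t\notin[u]$. These values are thus independent and uniform, and the law of the key does not depend on the shares.

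It remains to sample the polynomial $P$ sent by $i$ when the user is in $\mathcal K$. The coalition then knows the polynomials $E_{\boldsymbol\sigma,b}$. If $\mathcal H$ is empty, it computes $P$ from (7). Otherwise it computes the restriction of $P$ obtained by setting $T_t=r_t$ for all $t\in\mathcal H$. We claim that $P$ is uniform among the members of $\mathcal P$ with that restriction.

Let $\mathcal P_t$ be the subspace of $\mathcal P$ that vanishes on $T_t=r_t$. Condition on the copies, all polynomials $X^t_{\sigma,b}$, all keys, and the masks of the dealers in $\mathcal K$. The masks $M^t$, $t\in\mathcal H$, are then independent and uniform on cosets of $\mathcal P_t$. So $P$ is uniform on a coset of $\sum_{t\in\mathcal H}\mathcal P_t$.

Choose sets $G_t\supseteq[u]\cup\{r_t\}$ of size $2u+1$. By interpolation, polynomials of degree at most $2u$ in each variable correspond to arbitrary functions on $G_1\times\dots\times G_s$. The space $\mathcal P_t$ is spanned by the indicators of the grid points whose $t$-th coordinate differs from $r_t$, other than the points $(c,\dots,c)$ with $c\in[u]$. Hence $\sum_{t\in\mathcal H}\mathcal P_t$ consists exactly of the members of $\mathcal P$ that vanish when $T_t=r_t$ for all $t\in\mathcal H$. This proves the claim and Property 3.

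#### 4) Rate analysis

Each pair uses $O\big(v\sum_t|\Sigma_t|+s(2u+1)^s\big)$ elements of $\mathbb F_p$. Both $v$ and $u^s$ are $O(L^{s/(s+1)})$, and $\log p=O(\kappa+\log L)$. This proves Property 1 and completes the proof of Theorem 1. ∎

### B. Reducing the Hash Overhead

We prove Theorem 3. Two sets of parties that can each decode will check each other. They supply alternate rounds of a sum-check, and each set is denied the challenges for its own rounds.

#### 1) Polynomials common to all decoding sets

Let $m=\lceil\log_2L\rceil$. Index the copies by $\{0,1\}^m$, with unused indices referring to the first copy. Let $\mathbb F$ be an extension of $\mathbb F_q$. For a querying user, write $w_i^S$ for $Q_i$. Fix $D$.

Let $\varphi_i^t$ be the multilinear extension to $\mathbb F^m$ of the map that sends $\ell$ to the unit vector indexed by $w^t_{i,\ell}$. Let $G_i$ be the $S$-linear map that agrees with $g_{D,i}$ on unit vectors. For $\xi=(\xi^1,\dots,\xi^S)\in(\mathbb F^m)^S$, let $\xi^{\lambda\leftarrow b}$ be obtained by setting coordinate $\lambda$ of all $S$ points to $b$. Define
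$$F_{i,m}(\xi)=G_i\big(\varphi_i^1(\xi^1),\dots,\varphi_i^S(\xi^S)\big)$$
and, for $\lambda=m,\dots,1$,
$$F_{i,\lambda-1}(\xi)=(1-\xi^1[\lambda])\,F_{i,\lambda}(\xi^{\lambda\leftarrow0})+\xi^1[\lambda]\,F_{i,\lambda}(\xi^{\lambda\leftarrow1}). \tag{10}$$
Here $\xi^1[\lambda]$ is coordinate $\lambda$ of $\xi^1$. These polynomials are multilinear, and party $i$ can compute them. Unrolling (10) shows that $F_{i,0}(\xi)$ is the multilinear extension of its answers, evaluated at $\xi^1$.

For $A\in\mathcal E_D$, put $F_\lambda=\sum_{i\in A}\Lambda_{A,i}F_{i,\lambda}$. This does not depend on $A$. Indeed, the sources are independent, so taking copy $\ell_t$ from each source $t$ gives a valid execution of $\Pi$. Hence $F_m(\ell_1,\dots,\ell_S)$ is the value of $f$ on the corresponding inputs. These values determine $F_m$, and (10) determines the other $F_\lambda$.

#### 2) The test

There is one independent test for each ordered pair of scenarios $(D,R_0,W_0)$, $(D,R_1,W_1)$ whose *teams* $A_0=D\setminus W_0$ and $A_1=D\setminus W_1$ intersect. Fix a *referee* in $A_0\cap A_1$. The test has levels $0,\dots,m+1$, and level $\lambda$ belongs to team $A_{\lambda\bmod2}$.

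Source $t$ independently chooses uniform points $\xi_0^t,\dots,\xi_m^t\in\mathbb F^m$ and uniform $r_1^t,\dots,r_{m+1}^t\in\mathbb F\setminus\{0,1\}$. For $1\le\lambda\le m$, let $\gamma^t_\lambda:\mathbb F\to\mathbb F^m$ be the curve of degree at most two with
$$\gamma_\lambda^t(0)=(\xi^t_{\lambda-1})^{\lambda\leftarrow0},\qquad\gamma_\lambda^t(1)=(\xi^t_{\lambda-1})^{\lambda\leftarrow1},\qquad\gamma_\lambda^t(r_\lambda^t)=\xi_\lambda^t.$$
The source distributes the following data.

- For $1\le\lambda\le m$, each member of the team of level $\lambda$ receives $\gamma_\lambda^t$.
- Each member $i$ of the team of level $m+1$ receives $\xi_m^t$ and an independent uniform vector $\mu_i^t$.
- The referee receives all $\xi^t_\lambda$, all $r^t_\lambda$, and the vectors $\varphi_i^t(\xi_m^t)+r_{m+1}^t\mu_i^t$ for those members $i$.

The referee forwards its data to the user. For the levels of its team, party $i$ sends
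$$P_{i,\lambda}(T)=F_{i,\lambda}\big(\gamma^1_\lambda(T_1),\dots,\gamma^S_\lambda(T_S)\big),\qquad1\le\lambda\le m,$$
$$P_{i,m+1}(T)=G_i\big(\varphi_i^1(\xi_m^1)+T_1\mu_i^1,\dots,\varphi_i^S(\xi_m^S)+T_S\mu_i^S\big).$$
These have degree at most $2m$ in each variable. The user forms $P_\lambda=\sum_{i\in A}\Lambda_{A,i}P_{i,\lambda}$, where $A$ is the team of level $\lambda$. It lets $P_0$ be the multilinear extension of the outputs decoded from $A_0$.

Write $\xi_\lambda$ and $r_\lambda$ for the tuples over all sources, and put $c_\lambda=\xi^1_{\lambda-1}[\lambda]$. The user computes
$$\mathrm{out}_0=P_0(\xi_0^1),\qquad\mathrm{out}_\lambda=P_\lambda(r_\lambda)\quad(1\le\lambda\le m+1),$$
$$\mathrm{in}_\lambda=(1-c_\lambda)P_\lambda(\mathbf 0)+c_\lambda P_\lambda(\mathbf 1)\quad(1\le\lambda\le m),\qquad\mathrm{in}_{m+1}=P_{m+1}(\mathbf 0).$$
Finally, $\mathrm{in}_{m+2}$ is the value of $P_{m+1}(r_{m+1})$ computed from the referee's vectors.

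There is a *mismatch* at $\lambda$ if $\mathrm{out}_\lambda\ne\mathrm{in}_{\lambda+1}$. An honest execution has none: for $\lambda\le m$ both sides equal $F_\lambda(\xi_\lambda)$ by (10), and for $\lambda=m+1$ they agree by definition. The test *rejects* if there is a mismatch and the highest one is at an even level.

Call a level *false* if its polynomial differs from the honest one.

**Lemma 3.** *Suppose that one team is disjoint from the actual write set $W$. Except with probability $2mS(m+2)/(|\mathbb F|-2)$, the highest mismatch is at the highest false level, and there is no mismatch if no level is false.*

*Proof.* Since $R\cap D\subseteq W$, that team is neither read nor overwritten, and it contains the referee. All false levels belong to the other team. The adversary sees only data of the other team's levels.

Fix one such level $\lambda$ with $1\le\lambda\le m$, and fix all randomness except $(\xi_\lambda,r_\lambda)$. Among the levels of the same parity, only the curves $\gamma^t_\lambda$ depend on this pair. For each value of $r_\lambda^t$, the map $\xi_\lambda^t\mapsto\gamma_\lambda^t$ is a bijection onto the curves with the prescribed values at $0$ and $1$. Thus $r_\lambda$ remains uniform after these curves are fixed.

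At that point both the honest and the received polynomial of level $\lambda$ are fixed. If they differ, they agree at $r_\lambda$ with probability at most $2mS/(|\mathbb F|-2)$.

The same bound holds for level $m+1$, because only the referee holds data depending on $r_{m+1}$. It holds for level $0$, because $\xi_0$ enters the data of no even level.

By the union bound, we may assume that every false level has a wrong value of $\mathrm{out}_\lambda$. Above the highest false level all values are honest. So there is a mismatch at that level and none above it. ∎

#### 3) Decoding, privacy and rate

If $\emptyset\in\mathcal E_D$, linear decoding forces $f=0$ and there is nothing to prove. Otherwise, define compatibility as in Section VI-A, with passwords from $\mathbb F$. By (9), the teams of any two compatible scenarios intersect. The user finds a compatible $h'=(D,R',W')$ for which no test $(h',h'')$ with $h''$ compatible rejects. It decodes from $D\setminus W'$.

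Assume that the actual scenario $h$ is compatible and that the conclusion of Lemma 3 holds for every test involving $h$. In a test $(h,h'')$ all false levels are odd, so $h$ meets the user's criterion. Suppose that a compatible $h'$ gives a wrong output. In the test $(h',h)$, level $0$ is then false and all false levels are even, so the test rejects. The user's outputs are therefore correct.

The number of tests depends only on $n$. A field of size $O(2^\kappa m^2)$ thus gives error at most $2^{-\kappa}$.

Among the extra data given to the parties, only $\varphi_i^t(\xi_m^t)+r^t_{m+1}\mu_i^t$ depends on the shares or queries. A coalition containing $i$ can generate this vector. For any other coalition of parties it is uniform and independent of the rest of the view.

Each test uses $O(m^2)$ field elements for points and curves, and $O(m^{S+1})$ for polynomials. This gives the stated overhead. ∎

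## VII. Conclusion

In one-round computation with honest dealers and an honest user, a limited-knowledge adversary costs exactly the erasure patterns (3), asymptotically and under vanishing error per instance. This answers the question of [1] for storage and communication. It does not cover the read cost also studied there, because our parties read their whole shares to certify an answer.

*Open problems:* Corollary 1 measures error per instance. Theorem 1 gives the same equality for the error of the whole batch whenever zero-error schemes exhaust $\mathcal R^{\rm er}$. We do not know whether that equality holds in general. We also do not know the optimal overhead exponent for $s\ge2$, or whether Theorem 3 extends to nonlinear decoding.

## References

[1] R. Bitar and S. Jaggi, "Communication efficient secret sharing in the presence of malicious adversary," arXiv preprint, Feb. 2020.

[2] Q. Zhang, S. Kadhe, M. Bakshi, S. Jaggi, and A. Sprintson, "Talking reliably, secretly, and efficiently: A 'complete' characterization," in *IEEE ITW*, 2015.

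[3] T. Rabin and M. Ben-Or, "Verifiable secret sharing and multiparty protocols with honest majority," in *STOC*, 1989.

[4] K. Banawan and S. Ulukus, "The capacity of private information retrieval from Byzantine and colluding databases," arXiv:1706.01442.

[5] Q. Wang, H. Sun, and M. Skoglund, "The ε-error capacity of symmetric PIR with Byzantine adversaries," arXiv:1809.03988.

[6] R. Eriguchi, K. Kurosawa, and K. Nuida, "On the optimal communication complexity of error-correcting multi-server PIR," in *TCC*, 2022.

[7] Q. Yu, S. Li, N. Raviv, S. M. Mousavi Kalan, M. Soltanolkotabi, and S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," arXiv:1806.00939.

[8] M. Soleymani, R. E. Ali, H. Mahdavifar, and A. S. Avestimehr, "List-decodable coded computing: Breaking the adversarial toleration barrier," arXiv:2101.11653.

[9] C. Hofmeister, R. Bitar, M. Xhemrishi, and A. Wachter-Zeh, "Secure private and adaptive matrix multiplication beyond the Singleton bound," arXiv:2108.05742.

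[10] Y. Liu and L. F. Zhang, "Verifiable information-theoretic HSS over general adversary structures," arXiv:2612.34679.

[11] S. Aaronson and A. Wigderson, "Algebrization: A new barrier in complexity theory," *ACM Transactions on Computation Theory*, 2009.

[12] R. C. Bottesch, D. Gavinsky, and H. Klauck, "Equality, revisited," arXiv:1511.01211.

[13] D. Catalano and D. Fiore, "Practical homomorphic MACs for arithmetic circuits," in *EUROCRYPT*, 2013.

[14] D. Fiore, A. Mitrokotsa, L. Nizzardo, and E. Pagnin, "Multi-key homomorphic authenticators," in *ASIACRYPT*, 2016.

[15] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai, "Zero-knowledge proofs on secret-shared data via fully linear PCPs," in *CRYPTO*, 2019.

[16] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, 1992.

[17] U. Feige and J. Kilian, "Making games short," in *STOC*, 1997.

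[18] L. Babai and P. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *CCC*, 1997.

[19] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," arXiv:1605.00635.

## Appendix

We prove Theorem 2. A certified syndrome forces a lying party to change many answers, and a hidden sample then catches one of them.

*a) Parameters:* We may assume $\Delta\ge1$. Put
$$\kappa'=\kappa+\lceil\log_2(2n^2)\rceil,\qquad u=\lfloor L^{1/(2S+1)}\rfloor,\qquad v=\lceil L/u\rceil,\qquad\eta=\kappa'u^S.$$
Arrange the copies in cells $(c,b)\in[u]\times[v]$, with unused cells referring to the first copy. Let $\mathbb F$ be the smallest extension of $\mathbb F_q$ with at least $2^{\kappa'+1}\Delta L$ elements. Fix distinct nonzero $\alpha_1,\dots,\alpha_u\in\mathbb F$ and distinct nonzero $\beta_1,\dots,\beta_v\in\mathbb F$. For a querying user, again write $w_i^S$ for $Q_i$.

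*b) Construction:* Independently for each ordered pair $i\ne j$, source $t$ does the following.

1. For each column $b$, it chooses a vector polynomial $X_b^t$ of degree at most $u$ with $X_b^t(\alpha_c)=w^t_{i,(c,b)}$ for all $c$, and with $X_b^t(0)$ uniform. Party $i$ receives all $X_b^t(0)$. Party $j$ receives a uniform $r_t\notin\{\alpha_1,\dots,\alpha_u\}$ and all $X_b^t(r_t)$.
2. In each column it selects one cell, uniformly and independently. It concatenates the shares it gave party $i$ in those cells and adds a uniform pad $\mu_t$ over $\mathbb F$. Party $j$ receives the positions and the padded vector.
3. Party $i$ receives $\mu_t$ and an independent uniform vector $\mu'_t$ of the same length. Party $j$ receives a uniform scalar $\rho_t$ and $\mu'_t+\rho_t\mu_t$.

Party $j$ forwards its data to the user. Party $i$ sends its answers, all pairs $(\mu_t,\mu_t')$, and the polynomials
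$$P_\tau(T)=\sum_{b=1}^v\beta_b^\tau\,g_{D,i}\big(X_b^1(T_1),\dots,X_b^S(T_S)\big),\qquad0\le\tau<\eta.$$
These have total degree at most $\Delta u$. Let $\hat a$ be the received answers. We say that $j$ vouches for $i$ if the received data pass four checks:

- Each $P_\tau(r_1,\dots,r_S)$ equals the value computed from the data of $j$.
- Each pair $(\mu_t,\mu'_t)$ matches the vector $\mu_t'+\rho_t\mu_t$ held by $j$.
- For all $\tau$ and $c$, we have $P_\tau(\alpha_c,\dots,\alpha_c)=\sum_b\beta_b^\tau\hat a_{(c,b)}$.
- In each cell selected by all $S$ sources, $\hat a$ equals $g_{D,i}$ applied to the unpadded shares.

*c) Soundness:* Two parties outside $W$ always pass. Suppose that $j\notin R\cup W$ and that $\hat a$ is wrong. The message received from $i$ is independent of the $r_t$, the $\rho_t$ and the selected cells.

If some $P_\tau$ is false, the first check passes with probability at most $\Delta u/(|\mathbb F|-u)\le2^{-\kappa'}$. If some $\mu_t$ is false, the second passes with probability at most $1/|\mathbb F|$.

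Otherwise, the third check says that every row of the error array satisfies $\eta$ Vandermonde parity checks. A nonzero row then has more than $\eta$ nonzero entries. Each of those cells is selected by all sources with probability $u^{-S}$, independently across columns. So the fourth check passes with probability at most $(1-u^{-S})^\eta\le2^{-\kappa'}$.

*d) Decoding:* A querying user sends passwords from $\mathbb F$ and first discards the parties that return a wrong one. Except with probability $n/|\mathbb F|$, at most $z^*$ parties of $W$ remain. For a silent user this holds trivially.

The user keeps a remaining party if at most $z^*$ other remaining parties fail to vouch for it. Every party in $D\setminus W$ is kept. Except with probability $n^22^{-\kappa'}$, a party with wrong answers is refused by all of $D\setminus(R\cup W)$. That set has at least $d-z_w-z_{ro}>z^*$ members.

Hence, with probability at least $1-2^{-\kappa}$, the user keeps at least $d-z_w$ parties and all their answers are correct. It then applies the erasure decoder of $\Pi$.

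*e) Privacy and cost:* A coalition of parties that contains $i$ can generate all data of the pair $(i,j)$. For any other coalition of parties, the vectors held by $j$ are independent and uniform.

Each pair uses $O\big(\nu v+\nu\eta(\Delta u+1)^S\big)$ elements of $\mathbb F$, and both $v$ and $u^{2S}$ are $O(L^{2S/(2S+1)})$. This gives the stated overhead. Party $i$ obtains the $P_\tau$ by evaluating its circuit on a grid of $(\Delta u+1)^S$ points per column and interpolating. The user evaluates that circuit at most $2v$ times per pair. All other steps are linear algebra and counting. ∎
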